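\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\RSS}{\mathrm{RSS}}

\title{Sparse Linear Regression beyond the Irrepresentability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\beta$ bound the $\ell^1$ norm of the coefficients obtained when any covariate is regressed on any set of other covariates. The classical irrepresentable condition asks such norms to be less than one. We show that this threshold is not a barrier to efficient prediction. For every Gaussian design with known covariance, we construct in polynomial time a preconditioner with which the lasso learns any $k$-sparse linear model in $n$ variables with excess risk $O(\sigma^2k\beta^7\log^5 n/m)$, once the sample size $m$ is of order $k\beta^7\log^5 n$. Nothing is assumed about eigenvalues, the dependency graph or the signal strength. For every fixed $\beta$ the rate is minimax up to logarithms, and no preconditioner can avoid a polynomial dependence on $\beta$. Polynomially many unlabeled samples can replace knowledge of the covariance.
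\end{abstract}

\section{Introduction}

In sparse linear regression one observes
\begin{equation}\label{model}
y=\bX w^*+\xi ,
\end{equation}
where the $m$ rows of $\bX$ are independent samples from $N(0,\Sigma)$ on $\R^n$, the noise $\xi\sim N(0,\sigma^2I_m)$ is independent of $\bX$, and $w^*$ has at most $k$ nonzero entries. The excess risk of an estimate $\hat w$ is $\|\hat w-w^*\|_\Sigma^2$, where $\|v\|_\Sigma^2:=v^T\Sigma v$. For every $\Sigma$, exhaustive search over supports has excess risk $O(\sigma^2k\log n/m)$, which is essentially optimal already for $\Sigma=I_n$ \cite{RWY}. It is not known for which $\Sigma$ this rate can be approached in polynomial time.

Guarantees for the lasso rest on two kinds of hypotheses \cite{vdGB}. The first is a lower bound on restricted eigenvalues \cite{BRT}. The second is the irrepresentable, or exact recovery, condition \cite{Tropp,ZY}, which asks that $\|\Sigma_{TT}^{-1}\Sigma_{Tj}\|_1<1$ for each candidate support $T$ and each $j\notin T$. Once this quantity exceeds one, the second theory is silent. The method itself can fail already at the value one: for random walk covariates, the lasso needs $\Omega(\sqrt n)$ noiseless samples to recover some $2$-sparse vectors \cite[Theorem 1.2]{KKMR21}.

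Kelner, Koehler, Meka and Rohatgi \cite{KKMR21} therefore studied the \emph{preconditioned lasso}
\begin{equation}\label{lasso}
\hat w\in\mathop{\rm argmin}_{w\in\R^n}\ \frac1{2m}\|y-\bX w\|_2^2+\mu\|Dw\|_1 .
\end{equation}
For $\mu=0$ this means minimizing $\|Dw\|_1$ subject to $\bX w=y$. They asked for which $\Sigma$ a successful matrix $D$ can be constructed \cite[Question 1.4]{KKMR21}. They gave a construction for dependency graphs of small treewidth, and showed that every graph of large treewidth carries a covariance for which all $D$ fail. Later positive results cover spectra with few outliers \cite{KKMR23}, correlations caused by few latent variables \cite{KKMR24}, and supports drawn at random \cite{CMS}. An earlier one \cite{KKMM} assumes that the covariates and the response are jointly walk-summable, which restricts $w^*$. None of these results applies to all designs whose irrepresentability constant is, say, at most two.

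We settle the question for designs with bounded irrepresentability constant, whatever the bound. Throughout, $n\ge2$, $\Sigma$ is positive definite, $[n]:=\{1,\ldots,n\}$, and $C,c$ denote positive absolute constants.

\begin{defn}\label{betadef}
The \emph{irrepresentability constant of order} $s$ of $\Sigma$ is the least number $\beta_s\ge1$ such that
$$
\|\Sigma_{TT}^{-1}\Sigma_{Tj}\|_1\le\beta_s\quad\mbox{for all }T\subseteq[n]\mbox{ with }|T|<s\mbox{ and all }j\notin T.
$$
We write $\beta:=\beta_n$.
\end{defn}

Sections 2 to 4 prove our main result.

\begin{thm}\label{main}
Given $\Sigma$, one can compute deterministically, in $O(n^4\log n)$ real operations, a matrix $D$ with $O(n\log n)$ rows and the following property. Let $k\ge1$, $0<\delta<1/2$, and
$$
k_{\rm eff}:=k\,\beta^7\log^4 n\,\log(n/\delta).
$$
If $m\ge Ck_{\rm eff}$ and $\mu$ is chosen as in \eqref{mu}, then for every $k$-sparse $w^*$, with probability at least $1-\delta$, every solution of \eqref{lasso} satisfies
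$$
\|\hat w-w^*\|_\Sigma^2\le C\,\frac{\sigma^2k_{\rm eff}}{m}.
$$
In particular, $\hat w=w^*$ when $\sigma=0$.
\end{thm}

The estimator uses neither $k$ nor $\beta$, and the cost of computing $D$ does not depend on them. The rate is minimax up to logarithms even when $\beta$ grows like a power of $\log n$. Note that $\beta$ involves sets $T$ of all sizes, whereas the classical condition involves only sets of size $k$.

The proof has two steps. We first order the covariates so that a normalized Cholesky factor of $\Sigma$ has small row sums. This factor need not be sparse, and its small entries cannot be dropped, since they may matter greatly when $\Sigma$ is ill-conditioned. We therefore cut each column along its level sets, using interpolation in place of truncation. The use of a sparse factor as a preconditioner comes from \cite{KKMR21}. For graph Laplacians, random elimination orders are used in \cite{KS}, and elimination is combined with level sets in \cite{SRS}. Dyadic truncation is a classical device of potential theory \cite{Mazya}. Those arguments rely on positivity, which is not available here.

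Section 2 reduces the problem to finding a sparse frame. Section 3 chooses the order and Section 4 builds the frame. Section 5 gives examples and shows that a power of $\beta$ is necessary. Section 6 treats a covariance that is known only approximately. It also gives a weaker bound when $\Sigma$ is unknown and only $\beta_s$ is controlled.

\section{A General Construction of Preconditioners}

Besides $\|\cdot\|_\Sigma$, we use the dual inner product and norm
$$
\langle x,x'\rangle:=x^T\Sigma^{-1}x',\qquad \|x\|^2:=\langle x,x\rangle .
$$
A norm without a subscript always means this one. The $j$-th entry of $x$ is written $x(j)$.

\begin{defn}\label{framedef}
Let $L,M,W\ge1$. A finite family of vectors $\psi_a\in\R^n$ with weights $\omega_a\ge\|\psi_a\|$, $a\in\cA$, is a \emph{sparse frame} for $\Sigma$ with constants $(L,M,W)$ if
\begin{itemize}
\item[\rm(F1)] $L^{-1}\Sigma\preceq\sum_{a}\psi_a\psi_a^T\preceq M\Sigma$, and
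\item[\rm(F2)] $\sum_{a:\,\psi_a(j)\ne0}\omega_a^2\le W$ for every $j\in[n]$.
\end{itemize}
\end{defn}

Fix such a frame and discard its zero vectors. Let $D$ have the rows $d_a^T$, where
$$
d_a:=L\omega_a\psi_a ,\qquad\mbox{and put}\qquad \kappa:=L^2MW .
$$
For $S\subseteq[n]$, let $\cJ(S)$ be the set of those $a$ for which $\psi_a$ does not vanish on $S$.

\begin{lem}\label{dual}
There are vectors $z_a$ with $\|z_a\|_\Sigma\le1$ such that, for all $v\in\R^n$ and $S\subseteq[n]$,
\begin{equation}\label{dualeq}
v=\sum_{a\in\cA}(d_a^Tv)\,z_a ,\qquad\quad \sum_{a\in\cJ(S)}|d_a^Tv|\le\sqrt{\kappa|S|}\;\|v\|_\Sigma .
\end{equation}
\end{lem}
\begin{proof}
Let $K:=\sum_a\psi_a\psi_a^T$ and $z_a:=K^{-1}\psi_a/(L\omega_a)$. Then $\sum_az_ad_a^T=I_n$. By (F1), $\Sigma\preceq LK$ and $K^{-1}\preceq L\Sigma^{-1}$. Hence
$$
\psi_a^TK^{-1}\Sigma K^{-1}\psi_a\le L\,\psi_a^TK^{-1}\psi_a\le L^2\|\psi_a\|^2\le L^2\omega_a^2,
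$$
that is, $\|z_a\|_\Sigma\le1$. By the Cauchy--Schwarz inequality, (F2) and (F1),
$$
\sum_{a\in\cJ(S)}|d_a^Tv|\le L\Bigl(\sum_{a\in\cJ(S)}\omega_a^2\Bigr)^{1/2}(v^TKv)^{1/2}\le L\sqrt{W|S|}\,\sqrt M\,\|v\|_\Sigma .
$$
This is the second claim.
\end{proof}

These two properties suffice for the standard analysis of the lasso \cite{BRT}. We need Gordon's theorem \cite{Gordon}: if $G$ is an $m\times n$ standard Gaussian matrix, $g$ is a standard Gaussian vector, and $\mathcal U$ is a subset of the Euclidean unit sphere, then with probability at least $1-e^{-\tau^2/2}$,
$$
\inf_{u\in\mathcal U}\|Gu\|_2\ge\sqrt{m-1}-\mathbb E\sup_{u\in\mathcal U}g^Tu-\tau .
$$

\begin{prop}\label{risk}
Let $0<\delta<1/2$ and set
\begin{equation}\label{mu}
\lambda:=\log(4|\cA|/\delta),\qquad \mu:=6\sigma\sqrt{\lambda/m}.
\end{equation}
If $m\ge C\kappa k\lambda$, then with probability at least $1-\delta$ every solution of \eqref{lasso} satisfies $\|\hat w-w^*\|_\Sigma^2\le144\,\mu^2\kappa k$.
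\end{prop}
\begin{proof}
We use two events. With probability at least $1-e^{-m/2}$ we have $\|\xi\|_2\le2\sigma\sqrt m$. Given $\xi$, each $\xi^T\bX z_a$ is a centered Gaussian variable with variance at most $\|\xi\|_2^2$. So, outside a further event of probability $\delta/2$, all of them are at most $2\sigma\sqrt{2m\lambda}$ in absolute value. By \eqref{dualeq},
\begin{equation}\label{noise}
|\xi^T\bX v|/m\le(\mu/2)\,\|Dv\|_1\quad\mbox{for all }v.
\end{equation}
Next, let $\mathcal U:=\{\Sigma^{1/2}v:\|v\|_\Sigma=1,\ \|Dv\|_1\le4\sqrt{\kappa k}\}$. By \eqref{dualeq} again,
$$
\mathbb E\sup_{u\in\mathcal U}g^Tu\le4\sqrt{\kappa k}\;\mathbb E\max_a|g^T\Sigma^{1/2}z_a|\le4\sqrt{2\kappa k\lambda}\le\sqrt m/8 .
$$
Gordon's theorem with $\tau=\sqrt m/4$ shows that, with probability at least $1-e^{-m/32}$,
\begin{equation}\label{re}
\|\bX v\|_2^2\ge\frac m4\|v\|_\Sigma^2\quad\mbox{whenever }\|Dv\|_1\le4\sqrt{\kappa k}\,\|v\|_\Sigma .
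\end{equation}
For large $C$ the total probability of failure is at most $\delta$.

Let $S$ be the support of $w^*$ and $v:=\hat w-w^*$. Split $\|Dv\|_1=N_1+N_2$, where $N_1$ is the sum over $\cJ(S)$. Since $d_a^Tw^*=0$ for $a\notin\cJ(S)$, we have $\|Dw^*\|_1-\|D\hat w\|_1\le N_1-N_2$. If $\sigma>0$, the optimality of $\hat w$ and \eqref{noise} give
$$
\frac1{2m}\|\bX v\|_2^2\le\frac\mu2(N_1+N_2)+\mu(N_1-N_2)=\frac\mu2(3N_1-N_2).
$$
Thus $N_2\le3N_1$. By \eqref{dualeq}, $N_1\le\sqrt{\kappa k}\,\|v\|_\Sigma$, so \eqref{re} applies to $v$. We get $\|v\|_\Sigma^2/8\le(3\mu/2)\sqrt{\kappa k}\,\|v\|_\Sigma$, which is the claim. If $\sigma=0$, then $\bX v=0$ and $N_2\le N_1$, and \eqref{re} gives $v=0$.
\end{proof}

\section{Cardinal Bases with Small Row Sums}

For $T\subseteq[n]$, define the interpolation operator
$$
P_Tx:=\Sigma_{[n],T}\,\Sigma_{TT}^{-1}\,x_T ,\qquad P_\emptyset:=0 .
$$
The vector $P_Tx$ agrees with $x$ on $T$. Because $\langle\Sigma e_j,x\rangle=x(j)$, the operator $P_T$ is the $\langle\cdot,\cdot\rangle$-orthogonal projection onto the span of $\{\Sigma e_j:j\in T\}$. Its kernel consists of the vectors vanishing on $T$. Consequently $P_Tx$ has the least norm among vectors that agree with $x$ on $T$, and
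\begin{equation}\label{tracenorm}
\|P_Tx\|^2=x_T^T\Sigma_{TT}^{-1}x_T .
\end{equation}

The constant $\beta$ is the largest Lebesgue constant of these operators. It enters the proof of Theorem \ref{main} only through the next lemma. Part (b) is the inequality behind the relaxed representer theorem of Song, Zhang and Hickernell \cite[Theorem 6.2]{SZH}.

\begin{lem}\label{basic}
Let $T\subseteq[n]$ and $x\in\R^n$.
\begin{itemize}
\item[\rm(a)] Every row of $P_T$ has $\ell^1$ norm at most $\beta$. Hence $\|P_Tx\|_\infty\le\beta\max_{j\in T}|x(j)|$.
\item[\rm(b)] $\|\Sigma^{-1}P_Tx\|_1\le\beta\|\Sigma^{-1}x\|_1$.
\item[\rm(c)] If $j\in T$ and $\chi:=P_Te_j$, then $\|\Sigma^{-1}\chi\|_1\le2\beta\|\chi\|^2$.
\end{itemize}
\end{lem}
\begin{proof}
Row $j$ of $P_T$ is $e_j^T$ if $j\in T$. Otherwise it is $(\Sigma_{TT}^{-1}\Sigma_{Tj})^T$ padded with zeros. This proves (a). Part (b) follows, since $\Sigma^{-1}P_T=P_T^T\Sigma^{-1}$. In (c), $\Sigma^{-1}\chi$ is column $j$ of $\Sigma_{TT}^{-1}$ padded with zeros. Put $T':=T\setminus\{j\}$. By block inversion, this column is
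\begin{equation}\label{column}
(\Sigma_{TT}^{-1})_{jj}\,\bigl(1,\ -\Sigma_{T'T'}^{-1}\Sigma_{T'j}\bigr),
\end{equation}
with the entry $j$ listed first. By \eqref{tracenorm}, $(\Sigma_{TT}^{-1})_{jj}=\|\chi\|^2$. Finally, $1+\beta\le2\beta$.
\end{proof}

Given an ordering $\pi_1,\ldots,\pi_n$ of $[n]$, let
$$
T_t:=\{\pi_1,\ldots,\pi_t\},\qquad \chi_t:=P_{T_t}e_{\pi_t}.
$$
We call $\chi_1,\ldots,\chi_n$ the \emph{cardinal basis} of the ordering. The vector $\chi_t$ equals one at $\pi_t$ and vanishes on $T_{t-1}$, so it is nonzero and orthogonal to $\chi_1,\ldots,\chi_{t-1}$. Expanding the identity in this orthogonal basis gives
\begin{equation}\label{cholesky}
\Sigma=\sum_{t=1}^n\frac{\chi_t\chi_t^T}{\|\chi_t\|^2}.
\end{equation}

\begin{prop}\label{order}
With probability at least $1-1/n$, a uniformly random ordering satisfies
\begin{equation}\label{rowsum}
\sum_{t=1}^n|\chi_t(j)|\le4\beta\log(n+1)\quad\mbox{for all }j\in[n].
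\end{equation}
Such an ordering can also be found deterministically in $O(n^4)$ operations.
\end{prop}
\begin{proof}
Choose $\pi_n,\pi_{n-1},\ldots,\pi_1$ in this order. Once the $\pi_u$ with $u>t$ are chosen, the set $T_t$ and the numbers $\rho_t(j):=\sum_{u>t}|\chi_u(j)|$ are determined. Let
$$
\Phi_t:=\sum_{j=1}^n\exp(\rho_t(j)/\beta),\qquad\mbox{so that}\quad\Phi_n=n .
$$
For each $j$, the $t$ possible values of $|\chi_t(j)|/\beta$ sum to at most one, by Lemma \ref{basic}(a). As $e^h\le1+2h$ for $0\le h\le1$, the average of $\Phi_{t-1}$ over $\pi_t\in T_t$ is at most $(1+2/t)\Phi_t$. Therefore
$$
\mathbb E\,\Phi_0\le n\prod_{t=1}^n(1+2/t)=\frac{n(n+1)(n+2)}2\le(n+1)^3,
$$
and Markov's inequality proves the first claim.

For the second claim we cannot assume that $\beta$ is known. Let $b_t\in[1,\beta]$ be the largest $\ell^1$ norm of a row of $P_{T_t},\ldots,P_{T_n}$. Pick $\pi_t$ to minimize $\Phi_{t-1}$, computed with $b_t$ in place of $\beta$. The same averaging shows that this step multiplies the potential by at most $1+2/t$. Passing from $b_t$ to $b_{t-1}\ge b_t$ cannot increase the potential. So the final potential is at most $(n+1)^3$, which gives \eqref{rowsum}. Each step costs $O(n^3)$ operations.
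\end{proof}

\section{Sparse Frames from Level Sets}

Fix an ordering and its cardinal basis. Let $\varphi_1,\ldots,\varphi_n\in\R^n$ and $B>0$ satisfy
\begin{equation}\label{phirow}
\sum_{t=1}^n|\varphi_t(j)|\le B\quad\mbox{for all }j\in[n].
\end{equation}
For Theorem \ref{main} we shall take $\varphi_t=\chi_t$. Other choices are needed only in Section 6.

Put $\ell:=\lceil\log_2n\rceil+1$ and $\eta_i:=2^{-i}B$. Define the decreasing sets
$$
F_{t,i}:=\{j:|\varphi_t(j)|\le\eta_i\}\quad(0\le i<\ell),\qquad F_{t,\ell}:=\emptyset .
$$
Note that $F_{t,0}=[n]$. For $a=(t,i)\in\cA:=[n]\times[\ell]$, let
$$
Q_a:=P_{F_{t,i-1}}-P_{F_{t,i}},\qquad H_a:=[n]\setminus F_{t,i},\qquad
\psi_a:=\frac{Q_a\chi_t}{\|\chi_t\|},\qquad \psi'_a:=\frac{Q_a\varphi_t}{\|\chi_t\|}.
$$
Each $Q_a$ is an orthogonal projection, and $\sum_iQ_{(t,i)}=I_n$ for every $t$. Both terms of $Q_a$ reproduce the entries in $F_{t,i}$, so every vector in the range of $Q_a$ is supported in $H_a$.

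\begin{lem}\label{key}
Under \eqref{phirow}, the following hold.
\begin{itemize}
\item[\rm(a)] For every $j\in[n]$, $\ \sum_{a:\,j\in H_a}|\langle\psi_a,\psi'_a\rangle|\le16\beta^2B$.
\item[\rm(b)] The symmetric matrix with entries $R_{ab}:=\min\{|\langle\psi_a,\psi'_b\rangle|,\,|\langle\psi_b,\psi'_a\rangle|\}$ has spectral norm at most $32\beta^3B$.
\end{itemize}
\end{lem}
\begin{proof}
For $a=(t,i)$, put $h_a:=3\beta\eta_i$. Lemma \ref{basic}(a) gives
\begin{equation}\label{height}
\|Q_a\varphi_t\|_\infty\le\beta(\eta_{i-1}+\eta_i)=h_a .
\end{equation}
Fix $j$ and $t$. If $i<\ell$ and $j\in H_{(t,i)}$, then $\eta_i<|\varphi_t(j)|$. These $\eta_i$ form a geometric sequence, so their sum is at most $2|\varphi_t(j)|$. The last index contributes $\eta_\ell\le B/(2n)$. Summing over $t$, we obtain
\begin{equation}\label{overlap}
\sum_{a:\,j\in H_a}h_a\le3\beta\,(2B+B/2)\le8\beta B .
\end{equation}

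Since $Q_a$ is an orthogonal projection, Lemma \ref{basic}(c) and \eqref{height} give
$$
|\langle\psi_a,\psi_a'\rangle|=\frac{|\langle\chi_t,Q_a\varphi_t\rangle|}{\|\chi_t\|^2}
\le\frac{\|\Sigma^{-1}\chi_t\|_1\,\|Q_a\varphi_t\|_\infty}{\|\chi_t\|^2}\le2\beta h_a .
$$
Together with \eqref{overlap}, this proves (a).

For (b), let $q_a:=\Sigma^{-1}Q_a\chi_t/\|\chi_t\|^2$. Parts (b) and (c) of Lemma \ref{basic} show that $\|q_a\|_1\le2\beta\cdot2\beta$. Put $g_{ab}:=h_b\sum_{j\in H_b}|q_a(j)|$. By \eqref{overlap},
\begin{equation}\label{grow}
\sum_{b\in\cA}g_{ab}\le8\beta B\,\|q_a\|_1\le32\beta^3B .
\end{equation}
Let $a=(t,i)$ and $b=(u,i')$. The vector $Q_b\varphi_u$ is supported in $H_b$ and bounded by $h_b$, so
$$
|\langle\psi_a,\psi'_b\rangle|=\frac{\|\chi_t\|}{\|\chi_u\|}\,|q_a^TQ_b\varphi_u|\le\frac{\|\chi_t\|}{\|\chi_u\|}\,g_{ab}.
$$
The ratio of norms may be arbitrarily large. It cancels when we multiply this bound by the one with $a$ and $b$ exchanged, and so $R_{ab}\le\sqrt{g_{ab}g_{ba}}$. For any real numbers $\alpha_a$,
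$$
\sum_{a,b}R_{ab}|\alpha_a||\alpha_b|\le\frac12\sum_{a,b}\bigl(g_{ab}\alpha_a^2+g_{ba}\alpha_b^2\bigr)=\sum_a\alpha_a^2\sum_bg_{ab}.
$$
Now \eqref{grow} proves (b).
\end{proof}

\begin{thm}\label{frame}
Suppose that \eqref{phirow} holds with $\varphi_t=\chi_t$. Then the vectors $\psi_a$ with the weights $\omega_a:=\|\psi_a\|$ form a sparse frame for $\Sigma$ with constants $(\ell,\ 32\beta^3B,\ 16\beta^2B)$.
\end{thm}
\begin{proof}
Here $\psi'_a=\psi_a$, so Lemma \ref{key}(a) gives (F2). Since $\sum_i\psi_{(t,i)}=\chi_t/\|\chi_t\|$, equation \eqref{cholesky} and the Cauchy--Schwarz inequality yield
$$
v^T\Sigma v=\sum_{t=1}^n\Bigl(\sum_{i=1}^\ell\psi_{(t,i)}^Tv\Bigr)^2\le\ell\sum_{a\in\cA}(\psi_a^Tv)^2 .
$$
This is the lower bound in (F1). The matrix $\Sigma^{-1/2}(\sum_a\psi_a\psi_a^T)\Sigma^{-1/2}$ has the same nonzero eigenvalues as the Gram matrix $[\langle\psi_a,\psi_b\rangle]$. The entries of the latter have absolute values $R_{ab}$, so Lemma \ref{key}(b) gives the upper bound.
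\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Compute the ordering of Proposition \ref{order} and set $B:=\max_j\sum_t|\chi_t(j)|$, which is at most $4\beta\log(n+1)$. The frame of Theorem \ref{frame} has at most $n\ell$ members. It is obtained by solving $O(n\ell)$ linear systems of size at most $n$, and it satisfies
$$
\kappa=512\,\ell^2\beta^5B^2\le C\beta^7\log^4n .
$$
Proposition \ref{risk} completes the proof.
\end{proof}

In \cite[Question 2.2]{KKMR23} it is asked which ill-conditioned covariances have a small dictionary such that every sparse predictor is correlated with one of its members. Our frame supplies a single dictionary for all sparsity levels.

\begin{cor}
There are $O(n\log n)$ nonzero vectors $z_a$, computable from $\Sigma$ in polynomial time, such that for every $k$ and every $k$-sparse $w\ne0$,
$$
\max_a\frac{|z_a^T\Sigma w|}{\|z_a\|_\Sigma\|w\|_\Sigma}\ge\frac{c}{\sqrt k\,\beta^{7/2}\log^2n}.
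$$
\end{cor}
\begin{proof}
By Lemma \ref{dual}, $\|w\|_\Sigma^2=\sum_a(d_a^Tw)\,z_a^T\Sigma w\le\sqrt{\kappa k}\,\|w\|_\Sigma\max_a|z_a^T\Sigma w|$, and $\|z_a\|_\Sigma\le1$.
\end{proof}

\section{Examples and the Dependence on $\beta$}

By \eqref{column}, $\beta=1$ if and only if every $\Sigma_{TT}^{-1}$ is diagonally dominant. Diagonal dominance passes to Schur complements, so this holds exactly when $\Sigma^{-1}$ is diagonally dominant. An example is the Gaussian free field on any weighted graph, whose precision matrix has nonpositive off-diagonal entries and nonnegative row sums. Its treewidth and its condition number are unrestricted. Adding group effects takes us beyond the value one.

\begin{prop}\label{groups}
Let $Y$ be a Gaussian free field on $[n]$ and let $\gamma:[n]\to[q]$ be arbitrary. Let $Z_1,\ldots,Z_q$ be centered Gaussian variables with arbitrary positive variances, independent of each other and of $Y$. Then the covariance of $X_j:=Y_j+Z_{\gamma(j)}$ has $\beta\le4q+1$.
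\end{prop}
\begin{proof}
We must show that $|\mathbb E[X_j\mid X_T=x]|\le4q+1$ whenever $\|x\|_\infty\le1$. The marginal $Y_T$ is again a free field. Hence, for some $c_{uv},c_u\ge0$, the vector $\hat z:=\mathbb E[Z\mid X_T=x]$ minimizes
$$
\sum_{u,v\in T}c_{uv}\bigl(x_u-x_v-z_{\gamma(u)}+z_{\gamma(v)}\bigr)^2+\sum_{u\in T}c_u\bigl(x_u-z_{\gamma(u)}\bigr)^2+\sum_{p=1}^q\frac{z_p^2}{\mathrm{Var}\,Z_p}.
$$
Sort the numbers $0,\hat z_1,\ldots,\hat z_q$, and suppose that two consecutive ones differ by more than $2$. Move all values on the far side of this gap from zero toward zero, by the same small amount. No term increases and the last sum decreases, which is impossible. So $\|\hat z\|_\infty\le2q$. The conditional mean of $X_j$ is $\hat z_{\gamma(j)}$ plus the free field interpolant of the values $x_u-\hat z_{\gamma(u)}$. As the field has $\beta=1$, this interpolant is at most $1+2q$ in absolute value.
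\end{proof}

These designs can have near dependencies among $2q$ covariates that are not visible in any proper subset of them. To obtain one, take $q$ independent pairs of almost equal coordinates of $Y$, and place pair $p$ in groups $p$ and $p+1$ modulo $q$. The alternating sum of the corresponding covariates is then almost zero.

We have not optimized the exponent $7$ in Theorem \ref{main}, but it cannot be made arbitrarily small. Apply \cite[Theorem 1.6]{KKMR21} to the complete graph. It gives covariances with condition number $n^{O(1)}$ for which \eqref{lasso} with $\mu=0$, whatever the matrix $D$, needs $\Omega(n^{1/20})$ noiseless samples to recover some $O(\log n)$-sparse vector with constant probability. A regression vector $v=\Sigma_{TT}^{-1}\Sigma_{Tj}$ satisfies $v^T\Sigma_{TT}v\le\Sigma_{jj}$, so these covariances have $\beta\le(n\lambda_{\max}/\lambda_{\min})^{1/2}=n^{O(1)}$. Hence, for some $c>0$, no choice of preconditioners achieves the sample size $k\beta^c(\log n)^{O(1)}$ for all $\Sigma$.

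\section{Relaxation of the Assumptions on the Covariance}

A small spectral perturbation of an ill-conditioned $\Sigma$ can change $\beta$ greatly, so Theorem \ref{main} cannot simply be applied to an estimate of $\Sigma$. The freedom to choose $\varphi_t$ in Lemma \ref{key} removes this difficulty.

\begin{thm}\label{approx}
Suppose that we are given only a matrix $\Gamma$ with $(1-\varepsilon)\Sigma\preceq\Gamma\preceq(1+\varepsilon)\Sigma$, where $\varepsilon:=c(n\ell)^{-2}$. A randomized algorithm, using linear algebra and one second-order cone program of polynomial size, returns with probability at least $1-1/n$ a matrix $D$ for which the conclusion of Theorem \ref{main} holds.
\end{thm}
\begin{proof}
Let $|x|^2:=x^T\Gamma^{-1}x$, and mark with a hat the objects computed from $\Gamma$. The vectors $P_Tx$ and $\hat P_Tx$ minimize $\|\cdot\|$ and $|\cdot|$, respectively, over the same affine space. The Pythagorean theorem and the inequality $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$ therefore give
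\begin{equation}\label{perturb}
\|\hat P_Tx-P_Tx\|\le2\sqrt\varepsilon\,\|P_Tx\|,\qquad |\hat P_Tx-P_Tx|\le2\sqrt\varepsilon\,|\hat P_Tx| .
\end{equation}
Draw a uniformly random ordering, and assume that \eqref{rowsum} holds. Choose $\varphi_1,\ldots,\varphi_n$ and $B$ to minimize $B$ subject to \eqref{phirow} and $|\varphi_t-\hat\chi_t|\le2\sqrt\varepsilon\,|\hat\chi_t|$ for all $t$. By \eqref{perturb}, the true cardinal basis is feasible. So $B\le4\beta\log(n+1)$, and $\|\varphi_t-\chi_t\|\le C\sqrt\varepsilon\,\|\chi_t\|$.

Using the level sets of these $\varphi_t$, compute $\hat\psi_a:=\hat Q_a\varphi_t/|\hat\chi_t|$ and $\omega_a:=2|\hat\psi_a|\ge\|\hat\psi_a\|$. The vector $\hat\psi_a$ is supported in $H_a$. By \eqref{perturb}, the vectors $\hat\psi_a$, $\psi_a$ and $\psi_a'$ lie within $C\sqrt\varepsilon$ of each other, and $\|\psi_a\|\le1$. It follows that
$$
\omega_a^2\le C|\langle\psi_a,\psi'_a\rangle|+C\sqrt\varepsilon,\qquad |\langle\hat\psi_a,\hat\psi_b\rangle|\le R_{ab}+C\sqrt\varepsilon .
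$$
Since $|\cA|\sqrt\varepsilon\le1$, Lemma \ref{key} gives (F2) with $W=C\beta^3\log n$ and the upper bound in (F1) with $M=C\beta^4\log n$.

Finally, $f_t:=\sum_i\hat\psi_{(t,i)}=\varphi_t/|\hat\chi_t|$ is within $C\sqrt\varepsilon$ of the orthonormal basis vector $\chi_t/\|\chi_t\|$. Hence $\sum_tf_tf_t^T\succeq(1-C\sqrt{n\varepsilon})^2\,\Sigma\succeq\Sigma/2$. As in Theorem \ref{frame}, the lower bound in (F1) follows with $L=2\ell$. We conclude by Proposition \ref{risk}.
\end{proof}

With high probability, the sample covariance of $O(n/\varepsilon^2)$ unlabeled samples is such a $\Gamma$ \cite[Chapter 6]{Wainwright}.

Now suppose that no unlabeled data are available, and that irrepresentability is controlled only on small sets. Here our result is weaker: the exponents in both the sample size and the running time depend on the constant. The method is forward regression in blocks. Let $\RSS(T)$ be the residual sum of squares of the least squares fit of $y$ on the columns in $T$. Start from $T=\emptyset$. In each of $J$ steps, add to $T$ a set of at most $r$ indices that makes $\RSS$ smallest. Let $\hat w$ be the final fit. The usual eigenvalue bound in the analysis of forward regression \cite{DK} is replaced by the following lemma.

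\begin{lem}\label{block}
Let $r$ be an integer with $\beta_s\le r-1$. If $|S|\le k$, $|T\cup S|\le s$ and $x\in\R^n$, then there is $S'\subseteq S$ with $|S'|\le r$ and $\|P_{T\cup S'}x\|^2\ge k^{-r}\|P_{T\cup S}x\|^2$.
\end{lem}
\begin{proof}
Let $|U|\le s$, let $\Theta:=\Sigma_{UU}^{-1}$, and let $\Delta$ be the diagonal part of $\Theta$. By \eqref{column}, the rows of $\Delta^{-1}\Theta$ have $\ell^1$ norm at most $r$. Its eigenvalues are therefore at most $r$, which means that $\Theta\Delta^{-1}\Theta\preceq r\Theta$. Minimizing $x_U^T\Theta x_U$ over one coordinate at a time, we find
$$
\sum_{j\in U}\bigl(\|P_Ux\|^2-\|P_{U\setminus\{j\}}x\|^2\bigr)=\sum_{j\in U}\frac{(\Theta x_U)_j^2}{\Theta_{jj}}\le r\|P_Ux\|^2 .
$$
Start from $U=T\cup S$. While $p:=|U\setminus T|$ exceeds $r$, some element of $U\setminus T$ can be removed so as to keep a fraction $1-r/p$ of $\|P_Ux\|^2$. The fraction kept overall is at least $\prod_{p=r+1}^k(1-r/p)$. This product is $\binom kr^{-1}$ if $k>r$ and is empty otherwise.
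\end{proof}

\begin{thm}\label{unknown}
Let $s:=k+rJ$, and suppose that $\beta_s\le r-1$ and $m\ge Cs\log n$. Forward regression in blocks runs in time $Jn^r\,\mathrm{poly}(m)$, and with probability at least $1-1/n$,
$$
\|\hat w-w^*\|_\Sigma^2\le16\,e^{-J/(4k^r)}\|w^*\|_\Sigma^2+C\,\frac{\sigma^2s\log n}m .
$$
\end{thm}
\begin{proof}
Let $\hat\Sigma:=\bX^T\bX/m$. We use Gaussian concentration \cite[Chapters 2 and 6]{Wainwright} and a union bound. With probability at least $1-1/n$, for every $U$ with $|U|\le s$, we have $\Sigma_{UU}/2\preceq\hat\Sigma_{UU}\preceq2\Sigma_{UU}$, and the projection of $\xi$ onto the columns in $U$ has Euclidean norm at most $\zeta:=C\sigma\sqrt{s\log n}$.

Let $S$ be the support of $w^*$. Let $e$ be the residual of the current fit on $T$, and put $x:=\bX^Te/m$. For $U\supseteq T$ with $|U|\le s$,
$$
\RSS(T)-\RSS(U)=m\,x_U^T\hat\Sigma_{UU}^{-1}x_U ,
$$
and by \eqref{tracenorm} this is within a factor two of $m\|P_Ux\|^2$. By Lemma \ref{block}, the next step lowers $\RSS$ by at least $(\RSS(T)-\RSS(T\cup S))/(4k^r)$. Moreover, $\RSS(T\cup S)\le\|\xi\|_2^2$. Writing $\theta:=e^{-J/(4k^r)}$, we deduce
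$$
\|y-\bX\hat w\|_2^2-\|\xi\|_2^2\le\theta\,\bigl(\|y\|_2^2-\|\xi\|_2^2\bigr)_+\le\theta\,\bigl(2\|\bX w^*\|_2^2+\zeta^2\bigr).
$$
The vector $v:=\hat w-w^*$ is $s$-sparse, so the left side is at least $\|\bX v\|_2^2-2\zeta\|\bX v\|_2\ge\frac12\|\bX v\|_2^2-2\zeta^2$. Thus $\|\bX v\|_2^2\le4\theta\|\bX w^*\|_2^2+6\zeta^2$. Comparing $\hat\Sigma$ with $\Sigma$ on the supports of $v$ and $w^*$ completes the proof.
\end{proof}

For a fixed irrepresentability constant, Theorem \ref{unknown} gives polynomial time and a sample size polynomial in $k$ and logarithmic in $n$. We do not know whether the nearly minimax rate of Theorem \ref{main} is attainable in polynomial time under its weaker assumptions.

\begin{thebibliography}{99}

\bibitem{BRT} P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. {\em Ann. Statist.}, 37(4):1705--1732, 2009.

\bibitem{CMS} G.~Chandrasekaran, R.~Meka, and K.~Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

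\bibitem{DK} A.~Das and D.~Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. In {\em ICML}, 2011.

\bibitem{Gordon} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In {\em Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, pages 84--106. Springer, 1988.

\bibitem{KKMM} J.~Kelner, F.~Koehler, R.~Meka, and A.~Moitra. Learning some popular Gaussian graphical models without condition number bounds. In {\em NeurIPS}, 2020. arXiv:1905.01282.

\bibitem{KKMR21} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. On the power of preconditioning in sparse linear regression. In {\em FOCS}, 2021. arXiv:2106.09207.

\bibitem{KKMR23} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. Feature adaptation for sparse linear regression. In {\em NeurIPS}, 2023. arXiv:2305.16892.

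\bibitem{KKMR24} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. In {\em COLT}, 2024. arXiv:2402.15409.

\bibitem{KS} R.~Kyng and S.~Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. In {\em FOCS}, 2016.

\bibitem{Mazya} V.~Maz'ya. {\em Sobolev Spaces}. Springer, Berlin, 1985.

\bibitem{RWY} G.~Raskutti, M.~J. Wainwright, and B.~Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. {\em IEEE Trans. Inform. Theory}, 57(10):6976--6994, 2011.

\bibitem{SRS} A.~Schild, S.~Rao, and N.~Srivastava. Localization of electrical flows. In {\em SODA}, 2018.

\bibitem{SZH} G.~Song, H.~Zhang, and F.~J. Hickernell. Reproducing kernel Banach spaces with the $\ell^1$ norm. {\em Appl. Comput. Harmon. Anal.}, 34(1):96--116, 2013.

\bibitem{Tropp} J.~A. Tropp. Greed is good: algorithmic results for sparse approximation. {\em IEEE Trans. Inform. Theory}, 50(10):2231--2242, 2004.

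\bibitem{vdGB} S.~A. van de Geer and P.~B\"uhlmann. On the conditions used to prove oracle results for the Lasso. {\em Electron. J. Stat.}, 3:1360--1392, 2009.

\bibitem{Wainwright} M.~J. Wainwright. {\em High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, Cambridge, 2019.

\bibitem{ZY} P.~Zhao and B.~Yu. On model selection consistency of Lasso. {\em J. Mach. Learn. Res.}, 7:2541--2563, 2006.

\end{thebibliography}

\end{document}
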